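# The Optimal Complexity Exponent of Nonsmooth Composite Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax problems whose objective is a nonsmooth composite function of the minimization variable and a smooth concave function of the maximization variable. The smoothed proximal linear descent ascent method (smoothed PLDA) finds an $\epsilon$-game stationary point in $\mathcal O(\epsilon^{-4})$ iterations, and in $\mathcal O(\epsilon^{-\max\{4\theta,2\}})$ iterations under a dual Kurdyka-Łojasiewicz (KŁ) condition with exponent $\theta$. We give a restarted accelerated method with the same cost per iteration. It needs $\mathcal O(\epsilon^{-5/2})$ iterations in the concave case and $\mathcal O(\epsilon^{-q(\theta)})$ under the KŁ condition, where $q(\theta)=\min\{\max\{2,1+2\theta\},5/2\}$. We prove that $q(\theta)$ is optimal for every $\theta\in[0,1)$, even for smooth objectives and randomized algorithms. Thus the complexity has a second phase transition, at $\theta=3/4$.

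## 1. Introduction

Robust learning, adversarial training and learning with non-decomposable losses lead to problems of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y).\tag{1.1}$$

Here $\mathcal X$ is closed and convex, $\mathcal Y$ is compact and convex, and $F(x,\cdot)$ is concave. The function $F(\cdot,y)=h_y\circ c_y$ composes a convex Lipschitz function with a smooth map, so it need be neither convex nor differentiable.

For smooth $F$, smoothed gradient descent ascent [17] reaches $\epsilon$-game stationarity in $\mathcal O(\epsilon^{-4})$ steps. Accelerated methods need $\epsilon^{-5/2}$ steps up to logarithmic factors [8, 10, 11]. These factors were recently removed [6, 13, 18], with [6] also allowing separable convex regularizers. The exponent $5/2$ is optimal for deterministic methods [13] and for zero-respecting methods [18]. All these upper bounds require a smooth coupling between $x$ and $y$.

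The composite setting was introduced in [1], whose main theorem is the guarantee for smoothed PLDA quoted in the abstract. Li, Zhu and So [9] extend its KŁ part to nonconcave dual functions and to $\theta=0$, with the same exponents. For $\theta>1/2$, the best exponent we know of is therefore $4\theta$ for composite problems and $\min\{4\theta,5/2\}$ for smooth ones. The lower bounds in [13, 18] do not impose a KŁ condition, while the one in [12] treats $\theta=1/2$ without concavity. This leaves the following question. **What is the optimal complexity of (1.1) when the dual function is concave and has KŁ exponent $\theta$?**

We show that the answer is $\epsilon^{-q(\theta)}$ up to logarithmic factors, where

$$q(\theta)=\begin{cases}2,&0\le\theta\le 1/2,\\ 1+2\theta,&1/2\le\theta\le 3/4,\\ 5/2,&3/4\le\theta<1.\end{cases}\tag{1.2}$$

Our upper bound has no logarithmic factor. It improves on [1] in the concave case and for every $\theta>1/2$. For $\theta\in(1/2,3/4)$, it also improves on the bounds above for smooth problems.

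The algorithm follows [11, 15] in accelerating the dual of a primal proximal subproblem. Restarting under a growth condition is classical (see [14]), and dual perturbation is used in [8, 10, 11]. As in [13], we reduce the error of each subproblem by only a constant factor. The new step is an estimate showing that one proximal linear step per dual step preserves acceleration.

The lower bound uses zero-chains [4], inner dual chains [7, 19], and a random embedding in the spirit of [4, 16]. The difficulty is that a KŁ inequality with $\theta>1/2$ deteriorates when many independent blocks are added together. We couple the blocks along a binary tree, which preserves the inequality globally.

Table 1: Exponents $q$ in the complexity $\epsilon^{-q}$ of game stationarity. The dual function is concave throughout.

| | Primal function | No KŁ | $\theta\le\frac12$ | $\frac12<\theta<\frac34$ | $\frac34\le\theta<1$ |
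|---|---|---|---|---|---|
| Smoothed PLDA [1, 9] | composite | $4$ | $2$ | $4\theta$ | $4\theta$ |
| [6, 13, 18] | smooth coupling | $5/2$ | $5/2$ | $5/2$ | $5/2$ |
| **Upper bound (Theorem 3.4)** | composite | $5/2$ | $2$ | $1+2\theta$ | $5/2$ |
| **Lower bound (Theorem 3.5)** | smooth | $5/2$ | $2$, by [4] | $1+2\theta$ | $5/2$ |

## 2. Preliminaries

We use the setting of [1]. Write $f(x):=\max_{y\in\mathcal Y}F(x,y)$, let $D>0$ bound $\operatorname{diam}\mathcal Y$, and put

$$\operatorname{res}_yF(x,y):=\operatorname{dist}\big(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y)\big).$$

**Assumption 2.1 (Problem setup)** *The following conditions are always in force.*

(a) *$F(\cdot,y)=h_y\circ c_y$, where $h_y$ is convex and $L_h$-Lipschitz, $c_y$ has an $L_c$-Lipschitz Jacobian on $\mathcal X$, and $L_hL_c\le L$.*

(b) *$F(x,\cdot)$ is concave and differentiable on $\mathcal Y$, and $\nabla_yF$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.*

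**Assumption 2.2 (Dual KŁ condition)** *There are $\mu>0$ and $\theta\in[0,1)$ such that*

$$\operatorname{res}_yF(x,y)\ge\mu\,(f(x)-F(x,y))^\theta$$

*for all $(x,y)\in\mathcal X\times\mathcal Y$ with $F(x,y)<f(x)$.*

For $r>L$, let $d_r(y,z)$ and $x_r(y,z)$ be the minimum value and the minimizer of $F(\cdot,y)+\frac r2\|\cdot-z\|^2$ over $\mathcal X$. Then $\nabla_zd_r(y,z)=r(z-x_r(y,z))$.

**Definition 2.3 (Game stationarity)** *A pair $(x,y)\in\mathcal X\times\mathcal Y$ is an $\epsilon$-game stationary point ($\epsilon$-GS) if*

$$r\|x-x_r(y,x)\|\le\epsilon\qquad\text{and}\qquad\operatorname{res}_yF(x,y)\le\epsilon.$$

We fix $r=12L$. Any other fixed ratio $r/L>1$ changes only constants (Fact A.2). The starting point is $(x^0,y^0)$, and $\Delta>0$ bounds the initial primal and dual gaps:

$$f(x^0)-\min\Big\{\inf_{\mathcal X}f,\ d_{4L}(y^0,x^0)\Big\}\le\Delta.\tag{2.1}$$

As in [1, 9], proximal linear subproblems are solved exactly, and we count iterations until some generated pair is an $\epsilon$-GS.

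## 3. Complexity Analysis of Restarted PLDA

For $\tau\in[0,L]$, define the perturbed objective and the proximal linear model by

$$G(x,y):=F(x,y)-\tfrac\tau2\|y-y^0\|^2,$$

$$F_{\bar x}(x,y):=h_y\big(c_y(\bar x)+\nabla c_y(\bar x)^\top(x-\bar x)\big)+\tfrac L2\|x-\bar x\|^2 .$$

The method holds its proximal center fixed for $N$ iterations. It then moves the center and resets the momentum.

> **Algorithm 1: Restarted PLDA**
>
> **Input:** $z^0=x^0$, $w^0=y^0$, $\tau\in[0,L]$, integers $N,K\ge1$.
>
> **for** $t=0,\dots,K-1$:
>
> 1. Set $x_0=z^t$ and $y_0=v_0=w^t$.
> 2. For $k=0,\dots,N-1$, with $\gamma_k=2/(k+4)$, compute
> $$\begin{aligned}\hat y_k&=(1-\gamma_k)y_k+\gamma_kv_k,\\ x_{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\big\{F_{x_k}(x,\hat y_k)+6L\|x-z^t\|^2\big\},\\ v_{k+1}&=\operatorname{proj}_{\mathcal Y}\big(v_k+\nabla_yG(x_{k+1},\hat y_k)/(3L\gamma_k)\big),\\ y_{k+1}&=(1-\gamma_k)y_k+\gamma_kv_{k+1}.\end{aligned}$$
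> 3. Set $z^{t+1}=x_N$, $w^{t+1}=y_N$ and $\bar y^{t+1}=\operatorname{proj}_{\mathcal Y}\big(y_N+\nabla_yG(x_N,y_N)/(3L)\big)$.

For the analysis, put

$$S_z(x,y):=G(x,y)+6L\|x-z\|^2,\qquad d(y,z):=\min_{x\in\mathcal X}S_z(x,y),\qquad p(z):=\max_{y\in\mathcal Y}d(y,z).$$

Let $Y(z):=\operatorname{argmax}_{y\in\mathcal Y}d(y,z)$ and $x^*(z):=\operatorname{argmin}_{x\in\mathcal X}\max_{y\in\mathcal Y}S_z(x,y)$. We measure the primal and dual errors together by

$$\mathcal E(x,y;z):=p(z)-\min_{u\in\mathcal X}\big\{S_z(u,y)-4L\|u-x\|^2\big\}.$$

Choosing $u=x_r(y,z)$ gives the first inequality below. Choosing $u=x^*(z)$ and using the minimax theorem gives the second:

$$\mathcal E(x,y;z)\ge p(z)-d(y,z)+4L\|x-x_r(y,z)\|^2,\qquad \mathcal E(x,y;z)\ge4L\|x-x^*(z)\|^2.\tag{3.1}$$

For round $t$, write

$$E_t:=\mathcal E(z^t,w^t;z^t),\qquad E_t':=\mathcal E(z^{t+1},w^{t+1};z^t),\qquad \sigma_t:=L\|z^t-x^*(z^t)\|^2 .$$

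The error decays at the accelerated rate within each round.

**Proposition 3.1 (Accelerated error estimate)** *For every $t$,*

$$E_t'\le\frac{8E_t+6L\operatorname{dist}(w^t,Y(z^t))^2}{(N+3)^2}.$$

To combine the rounds, we use a growth condition with a tolerance $\delta>0$:

$$L\operatorname{dist}(y,Y(z))^2\le\kappa\big(p(z)-d(y,z)+\delta\big)\qquad\text{for all }y\in\mathcal Y,\ z\in\mathcal X.\tag{3.2}$$

**Proposition 3.2 (Sufficient decrease)** *If (3.2) holds and $N\ge30\sqrt{1+\kappa}$, then $\Phi_t:=p(z^t)+E_t/20$ satisfies*

$$\Phi_t-\Phi_{t+1}\ge E_t'+\sigma_t-\delta/20 .$$

Either the perturbation or the KŁ condition supplies (3.2).

**Proposition 3.3 (Dual growth)** *Condition (3.2) holds in each of the following cases, where $\nu:=(1-\theta)\mu$.*

(a) *$\tau=\min\{L,\epsilon/(2D)\}$ and $\kappa=2L/\tau$.*

(b) *Assumption 2.2 holds with $\theta\ge\frac12$, $\tau=0$, and $\kappa=L\delta^{1-2\theta}/\nu^2$.*

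(c) *Assumption 2.2 holds with $\theta<\frac12$, $\tau=0$, and $\kappa=L(D^{1-2\theta}/\nu)^{1/(1-\theta)}$.*

We can now state the two main results.

**Theorem 3.4 (Upper bound)** *Let $0<\epsilon\le\sqrt{L\Delta}$ and $\delta=\epsilon^2/(900L)$. Choose $(\tau,\kappa)$ from Proposition 3.3, and set*

$$N=\lceil30\sqrt{1+\kappa}\,\rceil,\qquad K=\lceil(4\Delta+\tau D^2)/\delta\rceil .$$

*Then $(z^t,\bar y^t)$ is an $\epsilon$-GS for some $1\le t\le K$. The total number $KN$ of iterations is*

(a) *(concave)* $\ \mathcal O\Big(\dfrac{L(\Delta+\epsilon D)}{\epsilon^2}\Big(1+\sqrt{LD/\epsilon}\Big)\Big)$;

(b) *(KŁ exponent $\theta\in[\frac12,1)$)* $\ \mathcal O\Big(\dfrac{L\Delta}{\epsilon^2}\Big(1+\dfrac{L^\theta\epsilon^{1-2\theta}}{(1-\theta)\mu}\Big)\Big)$;

(c) *(KŁ exponent $\theta\in[0,\frac12)$)* $\ \mathcal O\big(L\Delta\sqrt{1+\kappa}/\epsilon^2\big)$, *with $\kappa$ independent of $\epsilon$.*

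*The hidden constants are absolute. Taking the better applicable choice gives $\mathcal O(\epsilon^{-q(\theta)})$ under Assumption 2.2.*

For the lower bound, a *first-order algorithm* knows $\mathcal X$ and $\mathcal Y$, queries feasible pairs adaptively, and receives $F$ and $\nabla F$ at each query. It may use randomness and unlimited computation. Its output counts as a query.

**Theorem 3.5 (Lower bound)** *Fix $L,\mu,D,\Delta>0$ and $\theta\in(\frac12,1)$. There are $c,\epsilon_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0]$ and every first-order algorithm. There is an instance with $L$-Lipschitz gradient and $\operatorname{diam}\mathcal Y\le D$, satisfying Assumptions 2.1 and 2.2 and (2.1), on which, with probability at least $1/2$, none of the first*

$$c\,\epsilon^{-q(\theta)}/\log^7(1/\epsilon)$$

*queries is an $\epsilon$-GS.*

**Remark 3.6** (i) In these instances $h_y$ is the identity, so a proximal linear step costs one gradient query. The lower bound therefore covers proximal linear methods.

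(ii) For $\theta\le\frac12$, the bound $\Omega(\epsilon^{-2})$ follows from [4] by taking $\mathcal Y$ to be a point. Hence (1.2) is the optimal exponent for every $\theta$.

(iii) The hard instance has about $\epsilon^{-2}$ blocks, each costing $N$ queries. Up to logarithms, the KŁ condition permits $N\approx\epsilon^{1-2\theta}$ when $\theta\le3/4$, while the dual diameter permits $N\approx\epsilon^{-1/2}$. These limits meet at $\theta=3/4$.

## 4. Conclusion and Future Directions

Restarted PLDA attains the optimal accuracy exponent for (1.1), with or without a dual KŁ condition. In the proximal linear model, composite nonsmoothness does not change this exponent. The KŁ condition improves on concavity alone exactly when $\theta<3/4$.

Three questions remain. Can the logarithmic gap between Theorems 3.4 and 3.5 be closed? Can the same upper bound be attained without knowing $\theta$ and $\mu$? What is the optimal total cost when the proximal linear subproblems must be solved iteratively?

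## Appendix A. Organization and Technical Facts

Appendices B–D prove Propositions 3.1–3.3. Appendices E and F prove the upper and lower bounds. We write $u_+=\max\{u,0\}$ and use three standard facts.

**Fact A.1** ([5, Lemmas 3.2 and 4.2]) *On $\mathcal X$, the function $F(\cdot,y)$ is $L$-weakly convex, and*

$$F(x,y)\le F_{\bar x}(x,y)\le F(x,y)+L\|x-\bar x\|^2 .$$

**Fact A.2** *The map $x_r(y,\cdot)$ is $\frac r{r-L}$-Lipschitz, and $\nabla_yd_r(y,z)=\nabla_yF(x_r(y,z),y)$* [1, Lemmas 2 and 3]. *For $r,r'>L$, strong convexity also gives*

$$\|x_r(y,z)-x_{r'}(y,z)\|\le\tfrac{|r-r'|}{r'-L}\|z-x_r(y,z)\| .$$

**Fact A.3** *The function $S_z(x,\cdot)$ is concave with a $2L$-Lipschitz gradient. Integrating Assumption 2.1(b) along a dual segment gives*

$$|S_z(x,y')-S_z(x',y')-S_z(x,y)+S_z(x',y)|\le L\|x-x'\|\,\|y-y'\| .$$

## Appendix B. Proof of Proposition 3.1

Fix a round. Write $S=S_{z^t}$, $p=p(z^t)$ and $e_k=\mathcal E(x_k,y_k;z^t)\ge0$. Let $y^*$ be the point of $Y(z^t)$ nearest to $w^t$, and put $\varphi=S(x_{k+1},\cdot)$.

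*Primal step.* The subproblem defining $x_{k+1}$ is $13L$-strongly convex. By Fact A.1, every $u\in\mathcal X$ satisfies

$$S(u,\hat y_k)\ge\varphi(\hat y_k)+\tfrac{13L}2\|u-x_{k+1}\|^2-L\|u-x_k\|^2 .$$

By Fact A.3, replacing $\hat y_k$ with $y_{k+1}$ costs at most $\frac L2\|u-x_{k+1}\|^2+\frac L2\|y_{k+1}-\hat y_k\|^2$. Also, $\|u-x_k\|^2\le2\|u-x_{k+1}\|^2+2\|x_{k+1}-x_k\|^2$. The remaining coefficient of $\|u-x_{k+1}\|^2$ is $4L$, so

$$p-e_{k+1}\ge\varphi(y_{k+1})-2L\|x_{k+1}-x_k\|^2-\tfrac L2\|y_{k+1}-\hat y_k\|^2.\tag{B.1}$$

*Dual step.* This is the usual accelerated estimate [2]. Let $l\ge\varphi$ be the linearization of $\varphi$ at $\hat y_k$, and put $b_k=\|y^*-v_k\|^2$. The projection gives

$$l(v_{k+1})\ge l(y^*)+\tfrac{3L\gamma_k}2\big(\|v_{k+1}-v_k\|^2+b_{k+1}-b_k\big).$$

Moreover, $\varphi(y_{k+1})\ge l(y_{k+1})-L\|y_{k+1}-\hat y_k\|^2$ and $y_{k+1}-\hat y_k=\gamma_k(v_{k+1}-v_k)$. Hence

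$$\varphi(y_{k+1})\ge(1-\gamma_k)\varphi(y_k)+\gamma_k\varphi(y^*)+\tfrac{3L\gamma_k^2}2(b_{k+1}-b_k)+\tfrac L2\|y_{k+1}-\hat y_k\|^2.\tag{B.2}$$

*Combining the steps.* We have $\varphi(y^*)\ge p$, and the definition of $e_k$ gives

$$\varphi(y_k)\ge p-e_k+4L\|x_{k+1}-x_k\|^2 .$$

Since $\gamma_k\le\frac12$, inserting these bounds and (B.2) into (B.1) absorbs both negative terms. Thus

$$e_{k+1}\le(1-\gamma_k)e_k+\tfrac{3L\gamma_k^2}2(b_k-b_{k+1}).$$

Divide by $\gamma_k^2$ and sum, using $(1-\gamma_{k+1})/\gamma_{k+1}^2\le1/\gamma_k^2$ and $(1-\gamma_0)/\gamma_0^2=2$. This gives $e_N\le\gamma_{N-1}^2(2e_0+\frac32Lb_0)$, which is the claim. ∎

## Appendix C. Proof of Proposition 3.2

Write $z=z^t$, $z^+=z^{t+1}$, $w^+=w^{t+1}$ and $x^*=x^*(z)$, and drop the index $t$. Proposition 3.1, (3.1) and (3.2) give

$$E'\le(8+6\kappa)(E+\delta)/N^2\le(E+\delta)/100.\tag{C.1}$$

Using $x^*$ as a trial point in $p(z^+)=\min_x\max_yS_{z^+}(x,y)$ gives

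$$p(z^+)\le p(z)+6L\|x^*-z^+\|^2-6\sigma\le p(z)+\tfrac32E'-6\sigma.\tag{C.2}$$

Next put $s=z^+-z$ and $b=x_r(w^+,z)-z^+$. For $u\in\mathcal X$ and $v=u-z^+$, the $11L$-strong convexity of $S_z(\cdot,w^+)$ yields

$$\begin{aligned}S_{z^+}(u,w^+)-4L\|v\|^2&\ge d(w^+,z)+\tfrac{11L}2\|v-b\|^2-6L\|v+s\|^2+2L\|v\|^2\\&\ge d(w^+,z)-55L\|b\|^2-42L\|s\|^2 .\end{aligned}$$

The second line uses $\frac{11}2\|v-b\|^2\ge5\|v\|^2-55\|b\|^2$ and $6\|v+s\|^2\le7\|v\|^2+42\|s\|^2$.

By (3.1), we have $d(w^+,z)-55L\|b\|^2\ge p(z)-14E'$ and $L\|s\|^2\le2\sigma+E'/2$. Together with (C.2), these bounds give $E_{t+1}\le37E'+78\sigma$. Consequently,

$$\Phi_{t+1}\le p(z)+4E'-2\sigma .$$

On the other hand, (C.1) gives $\Phi_t\ge p(z)+5E'-\delta/20$. Subtracting proves the claim. ∎

## Appendix D. Proof of Proposition 3.3

Put $\Gamma(y):=p(z)-d(y,z)$. In case (a), $\Gamma$ is $\tau$-strongly convex, which gives (3.2).

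Now let $\tau=0$. As in [1, Appendix D], the point $x'=x_r(y,z)$ satisfies $\Gamma(y)\le f(x')-F(x',y)$, because $p(z)\le f(x')+6L\|x'-z\|^2$. Fact A.2 and Assumption 2.2 therefore give

$$\operatorname{dist}\big(0,\nabla\Gamma(y)+\partial\iota_{\mathcal Y}(y)\big)\ge\mu\Gamma(y)^\theta\qquad\text{whenever }\Gamma(y)>0.\tag{D.1}$$

The passage to an error bound is known [3], and we include a short proof. For $0<c<\nu$, let $y'$ minimize $\Gamma^{1-\theta}+c\|\cdot-y\|$ over $\mathcal Y$. If $\Gamma(y')>0$, the optimality condition and (D.1) imply $\nu\le c$. Hence $y'\in Y(z)$ and $c\|y'-y\|\le\Gamma(y)^{1-\theta}$. Letting $c\uparrow\nu$ yields

$$\operatorname{dist}(y,Y(z))\le\Gamma(y)^{1-\theta}/\nu .$$

For (b), use $\Gamma^{2-2\theta}\le\delta^{1-2\theta}(\Gamma+\delta)$. For (c), use $\operatorname{dist}^2\le D^{(1-2\theta)/(1-\theta)}\operatorname{dist}^{1/(1-\theta)}$. ∎

## Appendix E. Proof of Theorem 3.4

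By (2.1), $\Phi_0\le f(x^0)+\Delta/20$. Also, $\Phi_K\ge\inf f-\tau D^2/2$. Summing Proposition 3.2 gives an index $t<K$ with

$$E_t'+\sigma_t\le\frac{2\Delta+\tau D^2/2}{K}+\frac\delta{20}\le\delta .$$

Use the notation of Appendix C for this round. Put $\bar y=\bar y^{t+1}$ and $\xi=\bar y-w^+$. The last projected step gives $S_z(z^+,\bar y)\ge S_z(z^+,w^+)+2L\|\xi\|^2$. For $u=x_r(\bar y,z)$, Fact A.3 and the definition of $E'$ then give

$$p(z)\ge S_z(u,\bar y)\ge p(z)-E'+4L\|u-z^+\|^2+2L\|\xi\|^2-L\|u-z^+\|\,\|\xi\| .$$

Therefore $3L\|u-z^+\|^2+L\|\xi\|^2\le\delta$.

Let $a=\sqrt{\delta/L}=\epsilon/(30L)$. By (3.1), $\|z^+-z\|\le\frac32a$. Fact A.2 now gives

$$12L\|z^+-x_r(\bar y,z^+)\|\le12L\Big(\frac a{\sqrt3}+\frac{12}{11}\cdot\frac{3a}2\Big)\le\epsilon .$$

The optimality condition of the projection gives $\operatorname{res}_yG(z^+,\bar y)\le5L\|\xi\|\le\epsilon/6$. Removing the perturbation adds at most $\tau D\le\epsilon/2$. So $(z^+,\bar y)$ is an $\epsilon$-GS. The iteration counts follow by substituting $\tau$, $\kappa$ and $\delta$. ∎

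## Appendix F. Proof of Theorem 3.5

We build a function $\bar F$ on a product of boxes, hide its coordinates at random, and rescale it. Notation introduced here is local to this appendix.

We use the fact that $\operatorname{res}_yF(x,y)$ is the least $c\ge0$ such that $\langle\nabla_yF(x,y),y'-y\rangle\le c\|y'-y\|$ for all feasible $y'$. The primal residual $\operatorname{res}_x$ is defined in the same way with $-\nabla_xF$.

### F.1. The construction

Fix integers $k,E\ge1$ and set

$$N=2^k,\quad M=EN^2,\quad A=128\sqrt N,\quad R=A\sqrt N=128N,\quad\eta=\frac1{4N},\quad B=10kRN .$$

A *dyadic interval* is a set of integers of the form $(i2^\ell,(i+1)2^\ell]$. There are $M$ *blocks*, indexed by $b\in(0,M]$ and grouped into $E$ *epochs* $J_e=((e-1)N^2,eN^2]$. A *tree interval* is a dyadic interval contained in an epoch.

**Variables.** Block $b$ has primal variables $x_{b,i}\in[0,4]$ and dual variables $y_{b,i}\in[0,A]$, for $1\le i\le N$. There are also primal *separators* $s_j\in[0,c_j]$, for $0\le j\le M$, where

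$$c_j=\begin{cases}2+B+B\operatorname{arccosh}(B+2),&N^2\mid j,\\ 7+(\text{the largest power of 2 dividing }j),&\text{otherwise}.\end{cases}$$

The symbol $x$ denotes all primal variables, including the separators. Put

$$t_j:=c_j-s_j\ge0,\qquad x_{b,0}:=4-t_{b-1},\qquad x_{0,N}:=4 .$$

Let $a$ denote a vector, of the appropriate length, with all entries equal to $A$. The dual box of $m$ blocks has diameter $R\sqrt m$.

**Blocks.** For a dyadic interval $I\subseteq(1,N]$, let

$$W_{b,I}:=\Big(\sum_{i\in I}(y_{b,i-1}-y_{b,i}-\eta)_+^2\Big)^{1/2}.$$

Define $\rho_b=\rho_{\{b\}}\ge0$ by

$$\rho_b^2:=\sum_{i=1}^N\big(x_{b,i-1}+x_{b,i}-1-8y_{b,i}/A\big)_+^2+\sum_I\big(W_{b,I}+x_{b,\min I}-5\big)_+^2.\tag{F.1}$$

**Tree.** For a tree interval $J$ with halves $J_-=(j-m,j]$ and $J_+=(j,j+m]$, we have $c_j=m+7$. Define $\rho_J\ge0$ by

$$\rho_J^2:=\rho_{J_-}^2+\Big(\frac{\sqrt m}R\|y_{J_-}-a\|-t_j\Big)_+^2+(\rho_{J_+}-t_j)_+^2.\tag{F.2}$$

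Raising $s_j$ activates the right half and pulls the dual variables of the left half toward $a$.

**Epochs.** Let $\psi(s):=\cosh((s-2)_+/B)-1$, so that $0\le\psi'\le(1+\psi)/B$. Put

$$T_e:=t_{(e-1)N^2}+\sum_{e'=e}^E\psi(s_{e'N^2}),\qquad g:=\sum_{e=1}^E(\rho_{J_e}-T_e)_+^2.$$

Entering an epoch switches off all earlier epochs.

**Exits.** Let $\mathcal L_b$ and $\mathcal R_b$ be the sets of left endpoints $j$ and right endpoints $j'$, respectively, of the tree intervals $(j,j']$ containing $b$. In particular, $b-1\in\mathcal L_b$ and $b\in\mathcal R_b$. Put

$$\omega_b:=T_e+2\sum_{j\in\mathcal L_b}t_j\qquad(b\in J_e),$$

$$u_b:=s_b-1+16y_{b,N}/A-36\omega_b-\sum_{j\in\mathcal R_b}(s_j-2)_+^2 .$$

**Objective.** Let $H(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-\frac12$ for $u\ge1$. Define

$$Q(x,y):=\sum_bH(u_b),\qquad P(x):=Q(x,a),\qquad U:=80g+Q-P,$$

$$\bar F(x,y):=-13\sum_{j=0}^MH(x_{j,N}+s_j-1)-P(x)-H(U(x,y)-1).\tag{F.3}$$

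We write $\alpha:=H'(U-1)\in[0,1]$.

By induction, each $\rho_J$ is jointly convex, is nondecreasing in the primal variables, and vanishes at $y=a$. Hence $U(x,\cdot)$ is convex and $U(x,a)=0$. It follows that $\bar F(x,\cdot)$ is concave and is maximized at $a$, with gap

$$\bar F(x,a)-\bar F(x,y)=H(U-1).\tag{F.4}$$

### F.2. Structure and smoothness

At a given $x$, call epoch $e$ *live* if $T_e\le B$. Call block $b$ *open* if $u_b(x,a)\ge0$. Only open blocks contribute to $P$ or $Q$.

**Lemma 1** (i) *At most one epoch is live and at most one block is open. An open block $b$ lies in the live epoch, has $\omega_b<\frac12$, and has $s_j\le7$ for all $j\in\mathcal R_b$. Moreover, $0\le P-Q\le16$ and $P\le18$.*

(ii) *Suppose $y_{b,N}\le A/8$. Let $p$ be the last index with $y_{b,p}>A/4$, or $p=0$ if there is none. If $p\ge1$, some dyadic $I\subseteq(p,N]$ has $W_{b,I}\ge6$. For every $p$, we have $\sqrt g\ge1-\omega_b$.*

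**Proof** (i) If $e'$ is live, then $s_{(e'-1)N^2}\ge2+B\operatorname{arccosh}(B+2)$. Hence $T_e\ge B+1$ for all $e<e'$.

Since $s-(s-2)_+^2\le\frac94$, an open block satisfies

$$36\omega_b+\sum_{j\in\mathcal R_b\setminus\{b\}}(s_j-2)_+^2\le15+s_b-(s_b-2)_+^2\le17.25 .$$

This gives the bounds on $\omega_b$ and $s_j$, and shows that the epoch of $b$ is live.

Suppose $b<b'$ are both open, and let $j$ be the midpoint of the smallest tree interval containing them. Then $j\in\mathcal R_b$ gives $s_j\le7$. But $j\in\mathcal L_{b'}$ gives $s_j>c_j-\frac14>7$, a contradiction. The bounds on $P$ and $Q$ follow because $H$ is nondecreasing and $1$-Lipschitz.

(ii) If $p\ge1$, partition $(p,N]$ into dyadic intervals of distinct lengths at most $N/2$. They satisfy $\sum\sqrt{|I|}<\frac52\sqrt N$. If each had $W_{b,I}<6$, the Cauchy-Schwarz inequality would give

$$16\sqrt N=A/8<y_{b,p}-y_{b,N}\le N\eta+\sum\sqrt{|I|}\,W_{b,I}<1+15\sqrt N,$$

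which is impossible. So some $W_{b,I}\ge6$, and then $\rho_b\ge1$.

If $p=0$, the first term of (F.1) gives $\rho_b\ge1-t_{b-1}$. In either case, climb the tree using $\rho_J\ge\rho_{J_-}$ and $\rho_J\ge\rho_{J_+}-t_j$. This gives $\sqrt g\ge\rho_{J_e}-T_e\ge1-\omega_b$. ∎

**Lemma 2** *We have $\rho_{J_e}\le B$. The gradient of $\bar F$ is $\bar L$-Lipschitz, where $\bar L=Ck^2$ and $C\ge1$ is absolute.*

**Proof** Restrict all functions to a segment with direction $h$. Call $\rho$ *$\lambda$-regular* if it is nonnegative, convex and $\lambda$-Lipschitz, and $\rho^2$ has a $2\lambda^2$-Lipschitz derivative. Positive parts and Euclidean norms of affine maps are regular, with $\lambda$ the norm of the slope. We need two rules.

- The Euclidean norm of $\lambda_i$-regular functions is $\|(\lambda_i)\|$-regular.
- If $\rho$ is $\lambda$-regular and $t\ge0$ is affine, then $(\rho-t)_+$ is $(\lambda+|t'|)$-regular.

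The first is immediate. For the second, the derivative of $(\rho-t)_+^2$ is continuous and vanishes outside $\{\rho>t\}$. Almost everywhere on that set,

$$0\le\tfrac12\big((\rho-t)^2\big)''=(\rho'-t')^2+(\rho-t)\rho''\le(\rho'-t')^2+\lambda^2-(\rho')^2\le(\lambda+|t'|)^2.\tag{F.5}$$

Each index lies in at most $k$ of the intervals $I$. Thus $\rho_b$ is regular with $\lambda^2\le(6+8k)\|h_b\|^2\le16k^2\|h_b\|^2$, where $h_b$ is the part of $h$ in $(s_{b-1},x_b,y_b)$.

The functions $\rho_{J_-}$ and $\rho_{J_+}$ use disjoint variables, and $\sqrt m/R\le1$. So each level of (F.2) increases the coefficient of $\|h\|$ by at most $1+\sqrt2<3$. After $2k$ levels, $\rho_{J_e}$ is $10k\|h\|$-regular. In particular, $\rho_{J_e}\le10k\|y_{J_e}-a\|\le B$.

Hence only the live epoch contributes to $g$. On that epoch, the identity $(B\psi')^2=\psi(\psi+2)$ gives $\|\nabla T_e\|\le3$. Also $\|\nabla^2T_e\|\le(1+B)/B^2$. Repeating (F.5) with $t=T_e$ adds the term $-(\rho_{J_e}-T_e)T_e''$, whose size is at most $2\|h\|^2$. So $\nabla g$ is $\mathcal O(k^2)$-Lipschitz and $\|\nabla g\|=\mathcal O(k\sqrt g)$.

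For the open block, Lemma 1 gives $\|\nabla u_b\|=\mathcal O(k)$ and $\|\nabla^2u_b\|=\mathcal O(1)$. Thus $\nabla P$ and $\nabla Q$ have norm $\mathcal O(k)$ and are $\mathcal O(k^2)$-Lipschitz.

Finally, $H''(U-1)$ vanishes unless $U\le2$. In that case $g\le18/80$, so $\|\nabla U\|=\mathcal O(k)$. The chain rule completes the proof. ∎

In particular, $\bar F(x,\cdot)$ depends only on the dual variables of the live epoch. It is constant if no epoch is live.

### F.3. The KŁ inequality

**Lemma 3** *For $\theta\in[\frac12,1)$,*

$$\operatorname{res}_y\bar F\ge\bar\mu\,H(U-1)^\theta,\qquad\text{where }\ \bar\mu:=\big(768\,k\,N^{\max\{1,4\theta-2\}}\big)^{-1}.$$

**Proof** Fix $x$. Let $Z_J$ be the set of feasible $y_J$ with $\rho_J=0$. It is closed and convex and contains $a$. We first show by induction that

$$\operatorname{dist}(y_J,Z_J)\le(2\ell+1)R\sqrt{\rho_J}\qquad\text{when }|J|=2^\ell.\tag{F.6}$$

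Write $\rho=\rho_J$ and assume $\rho>0$.

For $\ell=0$, each expression under an outer positive part in (F.1) is convex in $y$. It is at most $\rho$ at $y$ and at most $-1$ at $a$. Moving the fraction $\rho/(1+\rho)\le\sqrt\rho$ of the way to $a$ therefore reaches $Z_J$.

For $\ell\ge1$, use (F.2) and write $t=t_j$. The set $Z_J$ is the product of

$$\{\rho_{J_-}=0,\ \|y_{J_-}-a\|\le Rt/\sqrt m\}\qquad\text{and}\qquad\{\rho_{J_+}\le t\}.$$

Let $d_-$ and $d_+$ be the distances to these two sets. We know that $\rho_{J_-}\le\rho$, that $\|y_{J_-}-a\|\le R(\rho+t)/\sqrt m$, and that $\rho_{J_+}\le\rho+t$.

Move the left half to $a$, and move the right half the fraction $\rho/(\rho+t)$ of the way to $a$. This gives

$$d_-\le\frac{R(\rho+t)}{\sqrt m},\qquad d_+\le\frac{R\sqrt m\,\rho}{\rho+t}.$$

The product of these bounds is $R^2\rho$, so $\min\{d_-,d_+\}\le R\sqrt\rho$.

We bound the larger distance by induction. On the left, first project onto $Z_{J_-}$, which does not increase the distance to $a$. Then move toward $a$ by at most $R\min\{\rho/\sqrt m,\sqrt m\}\le R\sqrt\rho$. Hence $d_-\le2\ell R\sqrt\rho$.

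On the right, move the fraction $\rho/(\rho+t)$ of the way to the projection onto $Z_{J_+}$. Hence

$$d_+\le\frac\rho{\rho+t}(2\ell-1)R\sqrt{\rho+t}\le(2\ell-1)R\sqrt\rho.\tag{F.7}$$

Thus $d_-+d_+\le(2\ell+1)R\sqrt\rho$, which proves (F.6).

Now assume $U>1$, since otherwise the lemma is trivial. Then $0<g\le(U+16)/80\le U$. Apply the argument of (F.7) to the live epoch, with $t=T_e$ and $\rho=\sqrt g$. It gives a point with $g=0$ within distance $(4k+1)Rg^{1/4}$ of $y$.

Next replace the dual variables of the open block, if there is one, by $a$. This keeps $g=0$ and makes $Q=P$. The resulting point $y'$ satisfies $U(x,y')=0$ and $\|y'-y\|\le6kRU^{1/4}$.

Convexity of $U$ gives $\langle\nabla_y\bar F,y'-y\rangle\ge\alpha U$. The same inequality holds if we instead replace the whole live epoch by $a$, at distance at most $RN$. Therefore

$$\operatorname{res}_y\bar F\ge\alpha\max\Big\{\frac{U^{3/4}}{6kR},\frac U{RN}\Big\}\ge\bar\mu\,\alpha U^\theta .$$

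For $\theta\le\frac34$, the last step uses $U\ge1$. For $\theta>\frac34$, it uses the geometric mean with weights $4-4\theta$ and $4\theta-3$. Finally, $H(U-1)\le\alpha^2U$ and $2\theta\ge1$ imply $H(U-1)^\theta\le\alpha U^\theta$. ∎

### F.4. The chain property

Give $s_j$ rank $j(N+1)+1$. Give both $x_{b,i}$ and $y_{b,i}$ rank $(b-1)(N+1)+1+i$. For $n\ge0$, let $\Omega_n$ be the relatively open set on which all coordinates of rank greater than $n$ are less than $\eta$.

**Lemma 4** *On $\Omega_n$, the function $\bar F$ does not depend on coordinates of rank greater than $n+1$.*

**Proof** Call a coordinate *small* if its rank exceeds $n$, and *hidden* if its rank exceeds $n+1$. Every term $H(x_{j,N}+s_j-1)$ containing a hidden coordinate vanishes, because both of its variables are small.

Since $x_{b,0}\le s_{b-1}$, the same holds for the first sum in (F.1). A summand of $W_{b,I}^2$ containing a hidden coordinate vanishes because $y_{b,i-1}<\eta$. If $x_{b,\min I}$ is hidden, then $W_{b,I}=0$ and the term for $I$ vanishes. So $\rho_b$ does not depend on hidden coordinates, and $\rho_b=0$ when $s_{b-1}$ is small.

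In (F.2), a small $s_j$ gives $t_j>m$, so the middle term vanishes. By induction, $\rho_{(j,j']}=0$ whenever $s_j$ is small. So a small $s_j$ also makes the last term vanish. If $s_j$ is not small, the middle term contains no hidden coordinate. Since $\psi$ vanishes on small coordinates, $g$ does not depend on hidden coordinates.

A block with small $s_{b-1}$ is not open. For every other block, $\omega_b$ and the last sum in $u_b$ do not depend on hidden coordinates. So $H(u_b)$ can involve a hidden coordinate only if $s_{b-1}$ is not small and $s_b$ is hidden. At most one block $b$ has this property.

For that block, $s_b$ and $y_{b,N}$ are small, so $u_b(x,y)<0$. Thus $Q$ does not depend on hidden coordinates. There are two cases.

- If $\omega_b\ge\frac12$, the block is not open, so $P$ does not depend on hidden coordinates either.
- If $\omega_b<\frac12$, Lemma 1 gives $U\ge20-16>2$. Then $P+H(U-1)=80g+Q-\frac32$, so $P$ cancels from (F.3). ∎

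### F.5. Stationary points lie at the end of the chain

**Lemma 5** *If $\operatorname{res}_x\bar F(x,y)<1$ and $\operatorname{res}_y\bar F(x,y)\le1$, then $s_M=c_M$.*

**Proof** By the primal hypothesis, every primal coordinate with partial derivative at most $-1$ is at its upper bound. We have

$$\nabla\bar F=-13\,\nabla\sum_jH(x_{j,N}+s_j-1)-(1-\alpha)\nabla P-\alpha\nabla Q-80\alpha\nabla g.\tag{F.8}$$

*Step 1: the last three terms contribute at most $12$ to each $\partial\bar F/\partial s_j$.*

The terms with $P$ and $Q$ involve only the open block. By Lemma 1, together they contribute at most $10+36(1+\frac12)/B\le11$.

For the term with $g$, we may assume $\alpha>0$. Then $w:=\sqrt g>\frac19$. Let $e$ be the live epoch, and put $\rho=\rho_{J_e}=w+T_e$, so that $1+T_e\le9\rho$. Obtain $y'$ from $y$ by replacing this epoch with $a$. The dual hypothesis and the convexity of $\rho$ and $Q$ in $y$ give

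$$RN\ge\alpha\langle\nabla_yU,y-y'\rangle\ge160\alpha w\rho-16 .$$

The function $g$ can decrease in $s_j$ only through a term $\psi(s_j)$ of $T_e$. Its contribution is therefore at most

$$\frac{160\alpha w(1+T_e)}B\le\frac{9(RN+16)}B\le1 .$$

It follows from (F.8) that

$$s_j\ge2\ \text{ or }\ x_{j,N}=4\quad\Longrightarrow\quad s_j=c_j.\tag{F.9}$$

In particular, $s_0=c_0$.

*Step 2: choosing a block.*

Suppose $s_M<2$. Take the last epoch $e$ whose initial separator $s_{(e-1)N^2}$ is at its upper bound. By (F.9), $T_e=0$.

Descend the tree of this epoch. At a midpoint $j$, go right if $s_j=c_j$, and go left otherwise. We reach a block $b$ with $\omega_b=0$ and $s_j<2$ for all $j\in\mathcal R_b$. In particular, $x_{b,0}=4$ and $s_b<2$.

*Step 3: this block forces $s_b=c_b$.*

Suppose first that $y_{b,N}\ge A/8$. Then $u_b(x,y)\ge1$, so $b$ is the open block and $\partial P/\partial s_b=\partial Q/\partial s_b=1$. Also $\partial g/\partial s_b\ge0$, since $\psi'(s_b)=0$. By (F.8), $\partial\bar F/\partial s_b\le-1$. Hence $s_b=c_b$, a contradiction.

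Suppose instead that $y_{b,N}<A/8$. Lemma 1 gives $g\ge1$, so $\alpha=1$. Every right turn in the descent had $t_j=0$. Thus, as a function of $x_{b,1},\dots,x_{b,N}$, the quantity $g$ equals $\rho_b^2$ plus a constant. The functions $P$ and $Q$ do not involve these variables. By (F.8), any of them that occurs in a term of (F.1) of value at least $1$ must equal $4$.

Take $p$ as in Lemma 1(ii). There is an index $i_0\ge p$ with $x_{b,i_0}=4$: use $i_0=0$ if $p=0$, and $i_0=\min I$ otherwise. For $i>i_0$, we have $y_{b,i}\le A/4$. If $x_{b,i-1}=4$, the $i$th term of the first sum in (F.1) is then at least $1$, so $x_{b,i}=4$. By induction, $x_{b,N}=4$, and (F.9) again gives the contradiction $s_b=c_b$.

Thus $s_M\ge2$, and (F.9) finishes the proof. ∎

### F.6. Random embedding

Let $n_0$ be a large integer. Replace each primal coordinate with range $[0,c]$ by the simplex

$$\{\xi\in\mathbb R_+^{n_0}:\textstyle\sum_l\xi_l\le c\}.$$

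The coordinate is read from one uniformly random entry of this simplex, which we call its *label*.

An epoch has $N^3$ dual positions. For each position, take one simplex $\{\xi\in\mathbb R_+^{En_0}:\sum_l\xi_l\le A\}$, shared by all epochs. Epoch $e$ reads its coordinate from a uniformly random label in the $e$th group of $n_0$ entries. All labels are independent.

Let $\Pi$ be the resulting coordinate projection, and put $\tilde F=\bar F\circ\Pi$. The feasible sets are the products of these simplices and do not depend on the labels. The dual set has diameter at most $\sqrt2RN$. The function $\tilde F$ is concave in the dual variable and has an $\bar L$-Lipschitz gradient.

In such a simplex, one entry can be changed to any value in its range by a move at most $\sqrt2$ times as long as the change. To do so, remove mass from the other entries when necessary. At a fixed primal point, at most one epoch matters, and hence at most one entry of each dual simplex matters. So $\tilde F$ has the same dual gap (F.4), and

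$$\operatorname{res}_x\tilde F\ge\tfrac1{\sqrt2}(\operatorname{res}_x\bar F)\circ\Pi,\qquad\operatorname{res}_y\tilde F\ge\tfrac1{\sqrt2}(\operatorname{res}_y\bar F)\circ\Pi.\tag{F.10}$$

**Lemma 6** *For sufficiently large $n_0$ and every algorithm, with probability at least $\frac12$, each of the first $MN$ queries to $\tilde F$ has $s_M<\eta$.*

**Proof** Fix the algorithm's random seed. Let $\bar F^{(n)}$ be $\bar F$ with all coordinates of rank greater than $n$ set to zero. Consider the simulated run in which the $n$th query $\zeta_n$ is answered using $\bar F^{(n)}\circ\Pi$. Then $\zeta_n$ depends only on labels of rank less than $n$.

A point of a simplex with total mass at most $c$ has at most $c/\eta$ entries of size at least $\eta$. Let $V$ be the number of coordinates of $\bar F$, and let $c_{\max}$ be their largest upper bound. A union bound gives

$$\Pr\big[\Pi\zeta_n\notin\Omega_{n-1}\text{ for some }n\le MN\big]\le\frac{MN\,V\,c_{\max}}{\eta n_0}.$$

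This is at most $\frac12$ for large $n_0$. Outside this event, Lemma 4 shows that all simulated answers are the true answers, so the two runs coincide. The rank of $s_M$ exceeds $MN$, which proves the claim. ∎

Averaging over the seed gives one fixed labeling for which the conclusion holds with probability at least $\frac12$ over the algorithm's randomness.

### F.7. Scaling

Put $\sigma=2\epsilon\bar L/L$. Dilate the feasible sets by $\sigma$ and define

$$F(x,y):=2\epsilon\sigma\,\tilde F(x/\sigma,y/\sigma),\qquad(x^0,y^0):=(0,0).$$

Then $\nabla F$ is $L$-Lipschitz. So Assumption 2.1 holds with $h_y$ the identity and $c_y=F(\cdot,y)$.

*No early query is stationary.* Let $(x,y)$ be an $\epsilon$-GS, and put $\hat x=x_r(y,x)$. Then $\|\hat x-x\|\le\epsilon/(12L)\le\sigma$. At $(\hat x,y)$, the primal residual is at most $\epsilon$ and the dual residual is at most $13\epsilon/12$.

By (F.10), both corresponding residuals of $\bar F$ are at most $13\sqrt2/24<1$. Lemma 5 gives $s_M=c_M\ge8$ at $\hat x/\sigma$. Hence $s_M\ge7$ at $x/\sigma$. By Lemma 6, with probability at least $\frac12$, none of the first $MN$ queries is an $\epsilon$-GS.

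*The parameters.* It remains to choose $N$ and $M$. Below, $c'>0$ is a sufficiently small constant depending only on $L,\mu,D,\Delta,\theta$.

- By Lemma 3 and (F.10), $F$ satisfies the KŁ inequality with modulus $\sqrt2\,\epsilon\bar\mu\,(L/(4\epsilon^2\bar L))^\theta$. This is at least $\mu$ if $k^3N^{\max\{1,4\theta-2\}}\le c'\epsilon^{1-2\theta}$.
- The dual diameter is at most $\sqrt2RN\sigma$. This is at most $D$ if $k^2N^2\le c'/\epsilon$.
- The separators interior to an epoch have $\sum c_j\le(k+7)N^2$, and each boundary separator has $c_j=\mathcal O(k^2N^2)$. Thus $-\mathcal O(k^2M)\le\bar F(x,a)\le0$. So $f(0)-\inf f\le\Delta$ if $k^4M\le c'/\epsilon^2$.
- At the origin no epoch is live. Hence $F(0,0)=f(0)$ and $\|\nabla_xF(0,0)\|=26\epsilon$. Smoothness gives $f(0)-d_{4L}(0,0)\le(26\epsilon)^2/(6L)$, which is at most $\Delta$ for small $\epsilon$.

Let $\Lambda=\log(1/\epsilon)$, and let $c''>0$ be small. Take $N$ to be the largest power of two, and then $M$ to be the largest multiple of $N^2$, such that

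$$N\le c''\epsilon^{-\min\{2\theta-1,\,1/2\}}\Lambda^{-3},\qquad M\le c''\epsilon^{-2}\Lambda^{-4}.$$

For small $\epsilon$, we have $k,E\ge1$ and $k=\mathcal O(\Lambda)$. Both $N$ and $M$ are within a factor of two of these bounds, and all four requirements hold. Finally,

$$MN\ge\tfrac14(c'')^2\,\epsilon^{-\min\{1+2\theta,\,5/2\}}\,\Lambda^{-7},$$

which proves Theorem 3.5. ∎
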